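\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mLs}{\mathcal{L}_{\rm S}}
\newcommand{\mLe}{\mathcal{L}_{\rm E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\FE}{F_{\rm E}}
\newcommand{\tF}{{\rm F}}
\newcommand{\one}{{\bm 1}}
\newcommand{\be}{{\bm e}}

\title{Optimal and Exact Layer Separation for Cross-Entropy Training in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer separation replaces the cross-entropy loss $\mL$ of a deep network by a surrogate $\mLs$ with auxiliary variables. Liu, Ng and Gu proved $\mL\le C_B\sqrt{L-1}\,\mLs$ for depth $L$. We determine the best possible bound of $\mL$ by a function of $\mLs$, for every Lipschitz activation, depth and number of classes. Its leading coefficient at small loss is $1$ at every depth. For convolutional networks with sufficiently large feature maps, the dependence on the number of convolutional layers disappears altogether. We also show that minimizing $\mLs$ can miss the optimal cross-entropy by an arbitrarily large factor. For smooth activations we remove this gap with a differentiable layer separation loss $\mLe$ with explicit weights. It satisfies $\mL\le\mLe$ everywhere, its minimum over the auxiliary variables equals $\mL$, and its stationary points and minimizers correspond exactly to those of $\mL$. An alternating algorithm with closed-form weight updates has only stationary points of the original loss as accumulation points.
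\end{abstract}

\section{Introduction}
A deep classifier $\phi(\cdot;\theta)$ is usually fitted to inputs $x_n$ with one-hot labels $\alpha_n$ by solving
\begin{equation}\label{eq:ce}
\min_\theta\ \mL(\theta):=-\frac1N\sum_{n=1}^N\alpha_n^\top\ln\softmax(\phi(x_n;\theta)).
\end{equation}
All layers are nested in this objective. The method of auxiliary coordinates \cite{CW} undoes the nesting by treating the hidden states as unknowns and penalizing the layer equations. Block coordinate methods then apply, and under suitable assumptions they converge to critical points of the penalized objective \cite{Zeng}. One still has to ask what the penalized objective says about \eqref{eq:ce}.

For least squares, Liu, Gu and Ng \cite{LGN} obtained an upper bound on the original loss by weighting each penalty with the product of the squared norms of the later weight matrices; see \cite{LG} for differential equations. Liu, Ng and Gu \cite{LNG} carried this construction over to \eqref{eq:ce}. For a network of depth $L$ with a $B$-Lipschitz activation, their main theorem \cite[Theorem 3.1]{LNG} states that their layer separation loss $\mLs$ satisfies
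\begin{equation}\label{eq:old}
\mL\le C_B\sqrt{L-1}\,\mLs,\qquad C_B=\max\{\sqrt2,2B,2B^{L-1}\}.
\end{equation}
To our knowledge, this is the best available estimate for that model.

We improve \eqref{eq:old} in two steps. The first keeps the model and the hypothesis. With $\kappa^2=2\sum_{k=1}^{L-1}B^{2k}$, Theorem~\ref{thm:sharp} gives
\begin{equation}\label{eq:new1}
\mL\le\Psi_\kappa(\mLs)\le\min\Big\{\sqrt{1+\kappa^2}\,\mLs,\ \ \mLs+\frac{\kappa^2}{\ln(1+\kappa)}\,\mLs^2\Big\}.
\end{equation}
The function $\Psi_\kappa$ is optimal at every value of its argument, for each activation with least Lipschitz constant $B$ and each width $M\ge2$. The explicit bound on the right is within a factor $9$ of it and is asymptotically exact for small and large loss. For ReLU and $\tanh$, the bound $2\sqrt{L-1}\,\mLs$ is thus replaced by the smaller of $\sqrt{2L-1}\,\mLs$ and $\mLs+(4L/\ln L)\mLs^2$.

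The model itself has a defect that no estimate can repair: minimizing $\mLs$ may give a cross-entropy larger than the optimal one by a factor of order $\sqrt N/\ln N$ (Proposition~\ref{prop:gap}). The second step therefore changes the model. For smooth activations we construct a loss $\mLe(\theta,\xi)$, with auxiliary variables $\xi$, such that
\begin{equation}\label{eq:new2}
\mL(\theta)+\tfrac12\mR(\theta,\xi)\le\mLe(\theta,\xi)\le\mL(\theta)+\tfrac32\mR(\theta,\xi)\qquad\text{for all }\theta,\xi,
\end{equation}
where $\mR$ is a weighted sum of squared layer residuals with $\min_\xi\mR=0$ (Theorem~\ref{thm:exact}). The constant in \eqref{eq:old} becomes $1$, and equality is attained for every $\theta$. Moreover, $\mLe$ has no stationary points other than those of $\mL$. As in \cite{LNG}, non-adjacent layers interact only through scalar weights, and the weight matrices are updated by solving linear equations. The algorithm of \cite{LNG} is proved to decrease its surrogate; ours is proved to approach stationarity for the original loss (Theorem~\ref{thm:conv}).

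Several ingredients have precedents. Passing from a pointwise inequality to an optimal averaged one through an envelope is the device of Bartlett, Jordan and McAuliffe \cite{BJM}. For deep linear networks with squared loss, the effect of minimizing over the hidden states is computed in \cite{Inn}. The loss $\mLe$ is an exact augmented Lagrangian in the sense of Di Pillo and Grippo \cite{DG}, and its multipliers are the backpropagation variables \cite{LeCun}. In the general theory \cite{DG,Dol}, exactness is obtained for a sufficiently large penalty parameter under compactness or uniform regularity assumptions. Our contribution here is a choice of explicit weights that makes it hold on the whole space while keeping the loss quadratic in each weight matrix. Weights that depend on auxiliary variables already appear in the physics-informed model of \cite{LGN}. Other approaches to removing the penalty error use nonsmooth penalties \cite{CHP,LLC} or primal--dual iterations \cite{Evens,SG}.

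Section~\ref{sec:pre} contains the scalar estimates. Section~\ref{sec:fnn} treats fully connected networks (FNNs), including the exact model and its algorithm. Section~\ref{sec:cnn} treats convolutional networks (CNNs), and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_\tF$ for the spectral and Frobenius norms. Let $J\ge2$, let $z\in\RR^J$, and let $\alpha$ be the one-hot vector of the class $y$. Put $p(z)=\softmax(z)$ and
\[
f(u)=\ln(1+e^u),\qquad m(z,\alpha)=\ln\sum_{j\ne y}e^{z_j-z_y},\qquad \ell(z,\alpha)=-\ln p_y(z)=f(m(z,\alpha)).
\]
The following facts are standard.

\begin{lemma}\label{lem:ce}
The function $m(\cdot,\alpha)$ is $\sqrt2$-Lipschitz. Moreover, $\nabla_z\ell=p(z)-\alpha$ has norm at most $\sqrt2$, and $\|\nabla_z^2\ell\|_2\le\frac12$.
\end{lemma}
\begin{proof}
We have $\nabla_zm=q-\alpha$, where $q$ is a probability vector with $q_y=0$. Hence $\|\nabla_zm\|^2\le2$, and the same bound holds for $\ell$ because $0<f'<1$. The symmetric matrix $\nabla_z^2\ell=\diag(p)-pp^\top$ has absolute row sums $2p_j(1-p_j)\le\frac12$.
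\end{proof}

The proof of \eqref{eq:old} uses the Lipschitz continuity of $\ell$. We use that of $m$, which is much stronger when the loss is small. If $\ell=a$ and $m$ increases by $u$, the loss becomes
\[
\varphi(a,u)=\ln\big(1+(e^a-1)e^u\big).
\]
For $\kappa>0$ and $t\ge0$, define
\begin{equation}\label{eq:psi}
\psi_\kappa(t)=\max\{\varphi(a,\kappa\rho):\ a,\rho\ge0,\ a^2+\rho^2=t\}.
\end{equation}
Let $\hat\psi_\kappa$ be the least concave majorant of $\psi_\kappa$ on $[0,\infty)$. Thus $\hat\psi_\kappa(t)$ is the supremum of $\sum_i\lambda_i\psi_\kappa(t_i)$ over all finite convex combinations $\sum_i\lambda_it_i=t$. Finally, set
\[
\Psi_\kappa(s)=\hat\psi_\kappa(s^2),\qquad s\ge0.
\]

\begin{lemma}\label{lem:psi}
Let $u_\kappa=\ln(1+\kappa)$ and $U(s)=\min\{\sqrt{1+\kappa^2}\,s,\ s+\kappa^2s^2/u_\kappa\}$.\\
(i) For all $s\ge0$, we have $\frac19U(s)\le\Psi_\kappa(s)\le U(s)$.\\
(ii) The ratio $\Psi_\kappa(s)/s$ tends to $1$ as $s\to0$ and to $\sqrt{1+\kappa^2}$ as $s\to\infty$.\\
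(iii) If $\psi_\kappa(t)\ge\ln2$, then $t\ge u_\kappa^2/(4\kappa^2)$.
\end{lemma}
\begin{proof}
For $a,u\ge0$, the function $\varphi$ is nondecreasing in both arguments and
\begin{equation}\label{eq:phi}
\varphi(a,u)\le a+u,\qquad \varphi(a,u)\le ae^u .
\end{equation}
The first bound follows from $1\le e^u$, and the second from Bernoulli's inequality. The first bound and the Cauchy--Schwarz inequality give $\psi_\kappa(t)\le\sqrt{(1+\kappa^2)t}$. With $u=\kappa s$, \eqref{eq:phi} also gives
\[
\psi_\kappa(s^2)-s\le\varphi(s,u)-s\le\min\{u,\ s(e^u-1)\}\le u^2/u_\kappa .
\]
The last step is clear for $u\ge u_\kappa$. For $u\le u_\kappa$ it follows from the convexity estimate $e^u-1\le\kappa u/u_\kappa$. Both upper bounds for $\psi_\kappa$ are concave in $t=s^2$, so $\Psi_\kappa\le U$.

Taking $\rho=0$ shows $\Psi_\kappa(s)\ge s$. For $t\ge t_0:=8u_\kappa^2/\kappa^2$, take $a=\rho=\sqrt{t/2}$, so that $u:=\kappa\rho\ge2u_\kappa$. Since $u_\kappa\ge\kappa/(1+\kappa)$,
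\[
(e^a-1)e^{u/2}\ge a(1+\kappa)\ge2u_\kappa(1+\kappa)/\kappa\ge1 .
\]
Hence $\psi_\kappa(t)\ge u/2=\kappa\sqrt{t/8}$. In particular $\psi_\kappa(t_0)\ge u_\kappa$, and concavity yields $\hat\psi_\kappa(t)\ge\kappa^2t/(8u_\kappa)$ for $t\le t_0$. Therefore
\[
U(s)\le s+\min\{\kappa s,\kappa^2s^2/u_\kappa\}\le9\Psi_\kappa(s),
\]
which proves (i).

The first limit in (ii) follows from $s\le\Psi_\kappa(s)\le U(s)$. For the second, take $a=s/\sqrt{1+\kappa^2}$ and $\rho=\kappa a$. Then $\Psi_\kappa(s)\ge\ln(e^a-1)+\kappa^2a=\sqrt{1+\kappa^2}\,s-o(1)$.

Finally, if $s<u_\kappa/(2\kappa)$, then \eqref{eq:phi} and $\kappa=e^{u_\kappa}-1$ give
\[
\psi_\kappa(s^2)\le se^{\kappa s}<\frac{u_\kappa}{4\sinh(u_\kappa/2)}\le\frac12<\ln2 .
\]
This proves (iii).
\end{proof}

\section{Fully connected neural network}\label{sec:fnn}
Consider an FNN of depth $L\ge2$ and width $M$, with $W_1\in\RR^{M\times d}$, $W_2,\dots,W_{L-1}\in\RR^{M\times M}$, $W_L\in\RR^{J\times M}$ and $b_1,\dots,b_{L-1}\in\RR^M$. These parameters form $\theta$, and we put $b_L=0$. The forward pass for the $n$-th sample is
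\[
z_{1,n}=W_1x_n+b_1,\qquad z_{l,n}=W_l\sigma(z_{l-1,n})+b_l\quad(2\le l\le L),
\]
with $\sigma$ acting entrywise. Thus $\phi(x_n;\theta)=z_{L,n}$ and $\mL=\frac1N\sum_n\ell(z_{L,n},\alpha_n)$. We drop the index $n$ when a single sample is considered.

\subsection{Optimal bound for the layer separation model}
For auxiliary vectors $c_{l,n}$, define the layer inputs and residuals
\begin{equation}\label{eq:r}
v_{1,n}=x_n,\qquad v_{l,n}=\sigma(c_{l-1,n})\quad(l\ge2),\qquad r_{l,n}=W_lv_{l,n}+b_l-c_{l,n}.
\end{equation}
The loss of \cite{LNG} is $\mLs=\big(\frac1N\sum_nS_n\big)^{1/2}$, where
\begin{equation}\label{eq:S}
S_n=\ell(W_Lv_{L,n},\alpha_n)^2+\sum_{l=1}^{L-1}\omega_l\|r_{l,n}\|^2,\qquad\omega_l=\prod_{j=l+1}^L\|W_j\|_\tF^2 .
\end{equation}
In this subsection, $\sigma$ is Lipschitz continuous with constant $B>0$, and
\[
\kappa^2=2\sum_{k=1}^{L-1}B^{2k}.
\]
We begin with the networks that will prove optimality.

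\begin{lemma}\label{lem:construct}
Let $B$ be the least Lipschitz constant of $\sigma$, and let $M\ge2$. Suppose that every sample belongs to class $1$ or class $2$, and put $\varsigma_n=1$ or $\varsigma_n=-1$ accordingly. Let $w\in\RR^d$, $m_n=\varsigma_nw^\top x_n$ and $\tilde m_n\in\RR$. Then there is a sequence of parameters and auxiliary variables along which, for every $n$,
\[
\ell(z_{L,n},\alpha_n)\to f(m_n),\qquad S_n\to f(\tilde m_n)^2+(m_n-\tilde m_n)^2/\kappa^2 .
\]
\end{lemma}
\begin{proof}
The constant $B$ is the essential supremum of $|\sigma'|$. A zero of $\sigma$ with nonzero derivative is an isolated zero, so there are at most countably many of them. We can therefore choose a point of differentiability $u_*$ with $\sigma(u_*)\ne0$ and $\zeta:=\sigma'(u_*)\ne0$, and with $|\zeta|$ as close to $B$ as we wish. The vector $\be=[1,-1,0,\dots,0]^\top/\sqrt2\in\RR^M$ satisfies
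\begin{equation}\label{eq:lin}
\be^\top\sigma(u_*\one+u\be)=\zeta u+o(u)\qquad(u\to0),
\end{equation}
where $\one$ is the all-one vector.

For $\varepsilon,K>0$, set
\[
W_1=\varepsilon\be w^\top,\qquad W_l=\zeta^{-1}\be\be^\top\quad(2\le l<L),\qquad b_l=u_*\one\quad(1\le l<L).
\]
Let the first two rows of $W_L$ be $-\be^\top/(2\zeta\varepsilon)$ and $\be^\top/(2\zeta\varepsilon)$, and let every other row be $[-K/\sigma(u_*),0,\dots,0]$. With $\kappa_\zeta^2=2\sum_{k=1}^{L-1}\zeta^{2k}$, define $u_{0,n}=m_n$ and, for $1\le l<L$,
\[
u_{l,n}=u_{l-1,n}-2\zeta^{2(L-l)}(m_n-\tilde m_n)/\kappa_\zeta^2,\qquad c_{l,n}=u_*\one+\varepsilon\varsigma_nu_{l,n}\be .
\]
Then $u_{L-1,n}=\tilde m_n$.

Let $\varepsilon\to0$. By \eqref{eq:lin} and induction, for $l<L$,
\[
z_{l,n}=u_*\one+\varepsilon(\varsigma_nm_n+o(1))\be,\qquad r_{l,n}=\varepsilon\big(\varsigma_n(u_{l-1,n}-u_{l,n})+o(1)\big)\be .
\]
Since $\varepsilon^2\omega_l\to\frac12\zeta^{-2(L-l)}$, we obtain $\sum_l\omega_l\|r_{l,n}\|^2\to(m_n-\tilde m_n)^2/\kappa_\zeta^2$. Furthermore,
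\[
z_{L,n}\to[-\varsigma_nm_n/2,\ \varsigma_nm_n/2,\ -K,\dots,-K]^\top,
\]
and $W_Lv_{L,n}$ has the same limit with $\tilde m_n$ in place of $m_n$. As $K\to\infty$, the losses of these two limits tend to $f(m_n)$ and $f(\tilde m_n)$. Letting $|\zeta|\to B$ and taking a diagonal sequence completes the proof.
\end{proof}

\begin{theorem}\label{thm:sharp}
(i) For every dataset, all parameters and all auxiliary variables, the estimate \eqref{eq:new1} holds. The fraction of training samples misclassified by $\phi(\cdot;\theta)$ is at most $4\kappa^2\mLs^2/\ln^2(1+\kappa)$.\\
(ii) Let $B$ be the least Lipschitz constant of $\sigma$, and fix any $d\ge1$ and $L,M,J\ge2$. For every $s>0$ there is a sequence of datasets, parameters and auxiliary variables along which $\mLs\to s$ and $\mL\to\Psi_\kappa(s)$. In particular, the smallest $C$ for which $\mL\le C\mLs$ always holds is $\sqrt{1+\kappa^2}$.
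\end{theorem}
\begin{proof}
(i) For use in Section~\ref{sec:cnn}, we prove this part for any $\kappa>0$ such that
\begin{equation}\label{eq:general}
\kappa^2\ge2\sum_{l=1}^{L-1}\prod_{j=l+1}^LB^2\vartheta_j^2,\qquad\text{where }\ \|W_j\|_2\le\vartheta_j\|W_j\|_\tF\quad(2\le j\le L).
\end{equation}
The theorem is the case $\vartheta_j=1$.

Fix a sample, and put $\tilde z=W_Lv_L$, $a=\ell(\tilde z,\alpha)$ and $\rho^2=\sum_l\omega_l\|r_l\|^2$. We have $z_1-c_1=r_1$ and $\|z_l-c_l\|\le\|r_l\|+B\|W_l\|_2\|z_{l-1}-c_{l-1}\|$. Unrolling this recursion as in \cite{LGN,LNG} and applying the Cauchy--Schwarz inequality gives
\[
\|z_L-\tilde z\|\le\sum_{l=1}^{L-1}\Big(\prod_{j=l+1}^LB\vartheta_j\Big)\sqrt{\omega_l}\,\|r_l\|\le\frac{\kappa\rho}{\sqrt2}.
\]
By Lemma~\ref{lem:ce},
\begin{equation}\label{eq:margin}
|m(z_L,\alpha)-m(\tilde z,\alpha)|\le\kappa\rho .
\end{equation}
Hence $\ell(z_L,\alpha)\le\varphi(a,\kappa\rho)\le\psi_\kappa(a^2+\rho^2)$; that is, $\ell(z_{L,n},\alpha_n)\le\psi_\kappa(S_n)$ for every $n$. Jensen's inequality now gives
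\[
\mL\le\frac1N\sum_n\hat\psi_\kappa(S_n)\le\Psi_\kappa(\mLs),
\]
and Lemma~\ref{lem:psi}(i) yields the rest of \eqref{eq:new1}. A misclassified sample has loss at least $\ln2$, so $S_n\ge u_\kappa^2/(4\kappa^2)$ by Lemma~\ref{lem:psi}(iii). Markov's inequality bounds the fraction of such samples.

(ii) Let $\epsilon>0$. In the formula for $\hat\psi_\kappa(s^2)$, take a nearly optimal convex combination, make its coefficients rational, and replace any zero node by a small positive one. After repeating nodes, we obtain $t_1,\dots,t_N>0$ with
\[
\Big|\frac1N\sum_nt_n-s^2\Big|<\epsilon,\qquad\frac1N\sum_n\psi_\kappa(t_n)>\Psi_\kappa(s)-\epsilon .
\]
Let $(a_n,\rho_n)$ attain the maximum in \eqref{eq:psi} for $t_n$. Then $a_n>0$, because $\psi_\kappa(t_n)>0$. Put $\tilde m_n=\ln(e^{a_n}-1)$ and $m_n=\tilde m_n+\kappa\rho_n$. Choose any labels in classes $1$ and $2$, a unit vector $w$, and $x_n=\varsigma_nm_nw$. Lemma~\ref{lem:construct} gives a sequence with $S_n\to t_n$ and $\ell(z_{L,n},\alpha_n)\to\psi_\kappa(t_n)$.

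Letting $\epsilon\to0$, we obtain a sequence with $\mLs\to s$ and $\liminf\mL\ge\Psi_\kappa(s)$. Part (i) gives $\limsup\mL\le\Psi_\kappa(s)$, since the concave function $\hat\psi_\kappa$ is continuous on $(0,\infty)$. The last assertion follows from Lemma~\ref{lem:psi}(ii).
\end{proof}

For $B<1$, the optimal linear constant is less than $\sqrt{(1+B^2)/(1-B^2)}$ at every depth. For every $B$, the depth enters only the second-order term of \eqref{eq:new1} as $\mLs\to0$. The bound on the training error is quadratic in $\mLs$, whereas \eqref{eq:old} gives a linear one.

When the data cannot be fitted exactly, minimizing $\mLs$ and minimizing $\mL$ are different problems.

\begin{proposition}\label{prop:gap}
Let $B$ be the least Lipschitz constant of $\sigma$, and let $M\ge2$ and $J=2$. There is $c_\kappa>0$ with the following property. For every $N\ge2$ there is a dataset of size $N$ with $\inf\mL\le(1+\ln N)/N$, such that every minimizing sequence of $\mLs$ satisfies $\liminf\mL\ge c_\kappa/\sqrt N$.
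\end{proposition}
\begin{proof}
Take $N$ copies of one nonzero input, and assign $N-1$ of them to class $1$ and one to class $2$. Let $m$ be the second output of the network minus the first. Then $N\mL=(N-1)f(m)+f(-m)$. By Lemma~\ref{lem:construct}, $m$ can approach $-\ln(N-1)$, which gives the bound on $\inf\mL$.

Let $G(m)=\min_u\{f(u)^2+(m-u)^2/\kappa^2\}$. This is a Moreau envelope of the convex function $f^2$, so it is convex and differentiable. At the minimizer $u$ we have $G'(m)=2(m-u)/\kappa^2=2f(u)f'(u)$. Hence $u<m$ and $0<G'(m)\le2e^{2m}$. Put $\Gamma(m)=(N-1)G(m)+G(-m)$. By \eqref{eq:margin}, $N\mLs^2\ge\Gamma(m)$, and by Lemma~\ref{lem:construct}, $\inf N\mLs^2=\inf\Gamma$.

Define $m_0<0$ by $e^{2m_0}=G'(0)/(2N)$. Then $\Gamma'(m_0)\le2(N-1)e^{2m_0}-G'(0)<0$. By convexity, $\Gamma(m)\ge\Gamma(m_0)>\inf\Gamma$ for all $m\le m_0$. A minimizing sequence therefore eventually has $m>m_0$, and then $\mL\ge\frac12f(m_0)\ge\frac14e^{m_0}$.
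\end{proof}

This example exploits the squares of the sample losses in \eqref{eq:S}. There is also an obstruction for $N=1$, whatever weights $\omega_l(\theta)$ are used. At $c_l=z_l$ we have $\mLs=\mL$. If the gradient of the first term of \eqref{eq:S} in $c_{L-1}$ is nonzero, moving against it lowers that term to first order and raises the penalty only to second order. Thus $\mLs<\mL$ nearby. A bound with constant $1$ requires a correction that is linear in the residuals.

\subsection{Exact layer separation model}
For the rest of this section, assume
\begin{equation}\label{eq:smooth}
\sigma\in C^2(\RR),\qquad|\sigma'|\le B,\qquad|\sigma''|\le B_2
\end{equation}
for some $B,B_2>0$. This covers $\tanh$, sigmoid, softplus and GELU.

For each sample we use the auxiliary vectors $c_1,\dots,c_L$, $\mu_1,\dots,\mu_L$ and $g_1,\dots,g_{L-1}$, where those with index $l$ have the size of $z_l$. The forward residuals $r_1,\dots,r_L$ are given by \eqref{eq:r}. The backward residuals are
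\begin{align*}
s_l&=\sigma'(c_l)\odot g_l-\mu_l,& t_l&=W_{l+1}^\top\mu_{l+1}-g_l\qquad(l<L),\\
s_L&=p(c_L)-\alpha-\mu_L,& t_L&=0,
\end{align*}
where $\odot$ is the entrywise product. Define the scalars
\begin{equation}\label{eq:Qbeta}
\begin{aligned}
Q_0&=0,& Q_l&=\|r_l\|^2+B^2\|W_l\|_\tF^2\,Q_{l-1}&&(1\le l\le L),\\
\beta_L&=4,&\beta_l&=3+B_2^2\big(\|g_l\|^2+2B^{2(L-l-1)}\omega_l\big)&&(1\le l<L),
\end{aligned}
\end{equation}
and put
\begin{equation}\label{eq:E}
\Lambda=\ell(c_L,\alpha)+\sum_{l=1}^L\mu_l^\top r_l,\qquad R=\sum_{l=1}^L\big(l\beta_lQ_l+\|s_l\|^2+B^2\|t_l\|^2\big).
\end{equation}
Let $\xi$ collect the auxiliary vectors of all samples. The exact model is
\[
\min_{\theta,\xi}\ \mLe(\theta,\xi):=\frac1N\sum_{n=1}^N(\Lambda_n+R_n),
\]
and we write $\mR=\frac1N\sum_nR_n$. The loss $\mLe$ is continuously differentiable. For each $\theta$ there is exactly one $\xi$ with $\mR=0$, given by the forward pass and backpropagation. We denote it by $\Xi(\theta)$; it depends continuously on $\theta$.

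\begin{theorem}\label{thm:exact}
Assume \eqref{eq:smooth}.\\
(i) For all $\theta$ and $\xi$, we have $\mL+\frac12\mR\le\mLe\le\mL+\frac32\mR$. In particular,
\[
\mL(\theta)=\min_\xi\mLe(\theta,\xi),\qquad\mL(\theta)-\inf\mL\le\mLe(\theta,\xi)-\inf\mLe .
\]
(ii) There is a continuous function $C(\theta)$, independent of $\xi$, such that
\[
\|\xi-\Xi(\theta)\|^2\le C(\theta)\mR,\qquad\mR\le C(\theta)\|\nabla_\xi\mLe\|^2 .
\]
(iii) The map $\theta\mapsto(\theta,\Xi(\theta))$ is a bijection from the stationary points of $\mL$ onto those of $\mLe$. The same holds for local minimizers and for global minimizers.
\end{theorem}
\begin{proof}
Fix a sample. For $l<L$, let $D_l=\diag(\sigma'(c_l))$ and $h_l=B_2\|g_l\|$, and let $h_L=\frac12$. Then $\beta_l\ge3+h_l^2\ge2+h_l$ for all $l$. Unrolling the recursion for $Q_l$ and using the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:prop}
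e_0=0,\quad\|e_l\|\le\|r_l\|+B\|W_l\|_\tF\|e_{l-1}\|\ \text{ for all }l\qquad\Longrightarrow\qquad\|e_l\|^2\le lQ_l\ \text{ for all }l.
\end{equation}

(i) Let $e_l=z_l-c_l$, $\Delta_l=\sigma(z_l)-\sigma(c_l)$ and $\Delta_0=0$. Then $r_l=e_l-W_l\Delta_{l-1}$, so \eqref{eq:prop} applies. Substitute this expression for $r_l$ into $\Lambda$ and use the definitions of $s_l$ and $t_l$. This gives the identity
\begin{multline*}
\ell(z_L,\alpha)-\Lambda=\big[\ell(z_L,\alpha)-\ell(c_L,\alpha)-(p(c_L)-\alpha)^\top e_L\big]\\
+\sum_{l=1}^Ls_l^\top e_l+\sum_{l=1}^{L-1}\big[t_l^\top\Delta_l+g_l^\top(\Delta_l-D_le_l)\big].
\end{multline*}
By Taylor's theorem, Lemma~\ref{lem:ce} and Young's inequality,
\begin{align*}
|\ell(z_L,\alpha)-\Lambda|&\le\sum_{l=1}^L\Big[(\|s_l\|+B\|t_l\|)\|e_l\|+\frac{h_l}2\|e_l\|^2\Big]\\
&\le\frac12\sum_{l=1}^L\big[\|s_l\|^2+B^2\|t_l\|^2+(2+h_l)\,lQ_l\big]\le\frac R2 .
\end{align*}
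Averaging over the samples proves (i).

(ii) We construct a descent direction with $\theta$ fixed. Let $\bar\mu,\bar g$ be the result of backpropagation at the current auxiliary states:
\begin{equation}\label{eq:bar}
\bar\mu_L=p(c_L)-\alpha,\qquad\bar g_l=W_{l+1}^\top\bar\mu_{l+1},\qquad\bar\mu_l=D_l\bar g_l\qquad(l<L).
\end{equation}
By Lemma~\ref{lem:ce}, $\|\bar g_l\|^2\le2B^{2(L-l-1)}\omega_l$. Take the direction
\begin{equation}\label{eq:dir1}
\dot c_1=r_1,\qquad\dot c_l=r_l+W_lD_{l-1}\dot c_{l-1},\qquad\dot\mu_l=\bar\mu_l-\mu_l,\qquad\dot g_l=\bar g_l-g_l .
\end{equation}
By \eqref{eq:prop}, $\|\dot c_l\|^2\le lQ_l$. By \eqref{eq:bar},
\begin{equation}\label{eq:dir2}
\dot\mu_L=s_L,\qquad\dot g_l=W_{l+1}^\top\dot\mu_{l+1}+t_l,\qquad\dot\mu_l=D_l\dot g_l+s_l\qquad(l<L).
\end{equation}
A dot on any other quantity denotes its derivative in this direction. From \eqref{eq:dir1} and \eqref{eq:dir2},
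\[
\dot r_l=-r_l,\qquad\dot Q_l=-2Q_l,\qquad\dot t_l=-t_l,\qquad\dot s_l=-s_l+H_l\dot c_l,
\]
where $H_l=\diag(\sigma''(c_l)\odot g_l)$ for $l<L$ and $H_L=\nabla_z^2\ell(c_L,\alpha)$. In both cases $\|H_l\|_2\le h_l$. For $l<L$,
\[
\dot\beta_l=2B_2^2\,g_l^\top(\bar g_l-g_l)\le B_2^2\big(\|\bar g_l\|^2-\|g_l\|^2\big).
\]
Together with the bound on $\bar g_l$ and with $\dot\beta_L=0$, this gives
\begin{equation}\label{eq:betadot}
\dot\beta_l\le\beta_l-3-2h_l^2\qquad(1\le l\le L).
\end{equation}

Next let $q_l=\nabla_{c_l}\Lambda$. Then $q_L=s_L=\dot\mu_L$, and by \eqref{eq:dir2},
\[
q_l=s_l+D_lt_l=\dot\mu_l-D_lW_{l+1}^\top\dot\mu_{l+1}\qquad(l<L).
\]
Expressing $r_l$ through \eqref{eq:dir1} and summing by parts yields $\sum_l\dot\mu_l^\top r_l=\sum_lq_l^\top\dot c_l$. Hence $\dot\Lambda=2\sum_lq_l^\top\dot c_l$, and
\[
\dot\Lambda+\dot R=\sum_{l=1}^L\Big[2q_l^\top\dot c_l+2s_l^\top H_l\dot c_l-2\|s_l\|^2-2B^2\|t_l\|^2+(\dot\beta_l-2\beta_l)\,lQ_l\Big].
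\]
The sum of the first two terms in the bracket is at most
\[
2\big((1+h_l)\|s_l\|+B\|t_l\|\big)\|\dot c_l\|\le\|s_l\|^2+B^2\|t_l\|^2+(3+2h_l^2)\,lQ_l ,
\]
because $(1+h_l)^2+1\le3+2h_l^2$. With \eqref{eq:betadot}, we conclude that
\begin{equation}\label{eq:descent}
\dot\Lambda+\dot R\le-R .
\end{equation}

Let $\dot\xi$ collect these directions over all samples. The recursions for $\dot c$ in \eqref{eq:dir1} and for $\dot\mu,\dot g$ in \eqref{eq:dir2} are linear in the residuals, with $\|D_l\|_2\le B$. Also $R\ge\sum_l(\|r_l\|^2+\|s_l\|^2+B^2\|t_l\|^2)$. Thus $\|\dot\xi\|^2\le C(\theta)\mR$ for a continuous $C$. By \eqref{eq:descent}, $\mR\le\|\nabla_\xi\mLe\|\|\dot\xi\|$, and the second estimate in (ii) follows.

For the first estimate, note that $\|z_l-c_l\|^2\le lQ_l\le R$, and that $(\mu,g)$ differs from $(\bar\mu,\bar g)$ by $(\dot\mu,\dot g)$. Since $\sigma'$ and $p$ are bounded and Lipschitz, \eqref{eq:bar} makes $(\bar\mu,\bar g)$ a globally Lipschitz function of $c$, with a constant bounded by a polynomial in the $\|W_j\|_\tF$. Its value at $c=z$ is the corresponding part of $\Xi(\theta)$. The triangle inequality gives the first estimate after $C$ is enlarged.

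(iii) By (i), $\mLe-\mL$ is nonnegative and vanishes at $(\theta,\Xi(\theta))$. Its gradient vanishes there too, so
\begin{equation}\label{eq:grad}
\nabla\mLe(\theta,\Xi(\theta))=(\nabla\mL(\theta),0).
\end{equation}
By (ii), every stationary point of $\mLe$ has $\xi=\Xi(\theta)$. This proves the statement for stationary points. If $\theta$ minimizes $\mL$ locally or globally, then $(\theta,\Xi(\theta))$ does so for $\mLe$ by (i). Conversely, a minimizer of $\mLe$ is stationary and so lies on the graph of the continuous map $\Xi$. On this graph $\mLe=\mL$, so its first component minimizes $\mL$ in the same sense.
\end{proof}

\subsection{Algorithm for the FNN}
We allow an optional weight decay $\gamma\ge0$, and write $\Theta=(\theta,\xi)$ and
\[
F(\theta)=\mL(\theta)+\gamma\|\theta\|^2,\qquad\FE(\Theta)=\mLe(\Theta)+\gamma\|\theta\|^2 .
\]
Problem \eqref{eq:ce} is the case $\gamma=0$. By \eqref{eq:Qbeta},
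\[
\sum_{l=1}^Ll\beta_{l,n}Q_{l,n}=\sum_{l=1}^L\Omega_{l,n}\|r_{l,n}\|^2,\qquad\Omega_{l,n}=\sum_{k=l}^Lk\beta_{k,n}\prod_{j=l+1}^kB^2\|W_j\|_\tF^2\ge3 .
\]
The factor $\beta_{k,n}$ involves only the matrices $W_j$ with $j>k$. Hence $\Omega_{l,n}$ involves only those with $j>l$, and it is affine with nonnegative coefficients in each $\|W_j\|_\tF^2$. It follows that $\FE$ is a convex quadratic in each $W_l$, including $W_L$.

From now on, $c_l,\mu_l,g_l,r_l,V_l$ and $A$ denote the matrices with columns $c_{l,n},\mu_{l,n},g_{l,n},r_{l,n},v_{l,n}$ and $\alpha_n$. Put $\Omega_l=\diag(\Omega_{l,1},\dots,\Omega_{l,N})$ and
\[
\lambda_l=N\gamma+\sum_{n=1}^N\sum_{i<l}\frac{\partial\,\Omega_{i,n}}{\partial(\|W_l\|_\tF^2)}\|r_{i,n}\|^2\ge0 .
\]
Fix $\delta>0$. The minimizer of $N\FE+\delta\|W_l-W_l^{\rm old}\|_\tF^2$ over $W_l$ is the unique solution of the Sylvester equation
\begin{multline}\label{eq:W}
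B^2\mu_l\mu_l^\top W_l+W_l\big(V_l\Omega_lV_l^\top+(\lambda_l+\delta)I\big)\\
=\big((c_l-b_l\one^\top)\Omega_l-\tfrac12\mu_l\big)V_l^\top+B^2\mu_lg_{l-1}^\top+\delta W_l^{\rm old}.
\end{multline}
The loss $\FE$ is a strongly convex quadratic in each of $b_l$, $\mu_l$ and $g_l$. Their minimizers solve
\begin{align}
(\one^\top\Omega_l\one+N\gamma)\,b_l&=\big((c_l-W_lV_l)\Omega_l-\tfrac12\mu_l\big)\one,\label{eq:b}\\
(I+B^2W_lW_l^\top)\,\mu_l&=\sigma'(c_l)\odot g_l+B^2W_lg_{l-1}-\tfrac12r_l,\label{eq:mu}\\
\big((B^2+lB_2^2Q_{l,n})\one+\sigma'(c_{l,n})^2\big)\odot g_{l,n}&=B^2W_{l+1}^\top\mu_{l+1,n}+\sigma'(c_{l,n})\odot\mu_{l,n}.\label{eq:g}
\end{align}
For $l=1$, the terms with the factor $B^2$ are omitted from \eqref{eq:W} and \eqref{eq:mu}. For $l=L$, the term $\sigma'(c_l)\odot g_l$ in \eqref{eq:mu} is replaced by $p(c_L)-A$, with $p$ acting on columns. Equation \eqref{eq:W} is solved by diagonalizing its two symmetric coefficient matrices. Given the scalar weights, these updates cost $O(M^2N+M^3)$ operations for an $M\times M$ layer, the same order as the least-squares step in \cite{LNG}.

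For $c_l$, fix $\tau_0>0$ and $\eta\in(0,1)$, and take the largest $\tau\in\{\tau_0,\tau_0\eta,\tau_0\eta^2,\dots\}$ with
\begin{equation}\label{eq:armijo}
\FE(c_l-\tau\nabla_{c_l}\FE)\le\FE(c_l)-\frac\tau2\|\nabla_{c_l}\FE\|_\tF^2 ,
\end{equation}
where the other variables are held fixed. Such a $\tau$ exists because $\FE$ is differentiable. Algorithm~\ref{alg} combines the updates, always using the most recent values.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{training data; any initial point $\Theta^0$; $\gamma\ge0$, $\delta>0$, $\tau_0>0$, $\eta\in(0,1)$}
\For{$k=0,1,2,\dots$}{
\For{$l=L,\dots,1$}{
$c_l\leftarrow c_l-\tau\nabla_{c_l}\FE$, with $\tau$ from \eqref{eq:armijo}\;
if $l<L$, update $g_l$ by \eqref{eq:g}\;
update $\mu_l$ by \eqref{eq:mu}, and then $W_l$ by \eqref{eq:W}\;
if $l<L$, update $b_l$ by \eqref{eq:b}\;}
let $\Theta^{k+1}=(\theta^{k+1},\xi^{k+1})$ be the current point\;}
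\caption{Alternating minimization of $\FE$\label{alg}}
\end{algorithm}

\subsection{Analysis}
The descent argument below is standard for block methods; compare \cite{Zeng}. Theorem~\ref{thm:exact} turns it into a statement about the original loss and bounds the auxiliary variables automatically.

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:smooth} and $\sigma\in C^3(\RR)$. For any initial point, $\FE(\Theta^k)$ is nonincreasing, and for every $\varrho>0$,
\begin{equation}\label{eq:sum}
\sum_{k:\ \|\theta^k\|\le\varrho}\Big(\|\nabla F(\theta^k)\|^2+\FE(\Theta^k)-F(\theta^k)\Big)<\infty .
\end{equation}
In particular, every accumulation point of $\{\theta^k\}$ is a stationary point of $F$. If $\{\theta^k\}$ is bounded, as is always the case for $\gamma>0$, then $\min_{k\le K}\|\nabla F(\theta^k)\|^2=O(1/K)$. If in addition $\sigma$ is real analytic, then $\{\theta^k\}$ converges.
\end{theorem}
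\begin{proof}
Let $a=\min\{1/(2\tau_0),1/N,B^2/N,\delta/N\}$. Each update lowers $\FE$ by at least $a$ times its squared displacement. This follows from \eqref{eq:armijo} for $c_l$, from the proximal term for $W_l$, and from strong convexity for $b_l,\mu_l,g_l$. Every block is updated once per iteration. Thus $d_k=\|\Theta^{k+1}-\Theta^k\|$ satisfies
\begin{equation}\label{eq:dec}
\FE(\Theta^k)-\FE(\Theta^{k+1})\ge a\,d_k^2 .
\end{equation}
By Theorem~\ref{thm:exact}(i), $\FE\ge\gamma\|\theta\|^2+\frac12\mR\ge0$. Consequently $\sum_kd_k^2<\infty$, the sequence $\mR(\Theta^k)$ is bounded, and $\{\theta^k\}$ is bounded if $\gamma>0$.

Fix $\varrho$ and consider only indices with $\|\theta^k\|\le\varrho$. Below, $C$ denotes constants independent of these indices. By Theorem~\ref{thm:exact}(ii) and the boundedness of $d_k$, one ball contains $\Theta^k$, $(\theta^k,\Xi(\theta^k))$ and all intermediate points of iteration $k$. The gradient is bounded on this ball, so a larger ball also contains all trial points of the line searches. Since $\FE\in C^2$, its gradient is Lipschitz on the larger ball, with some constant $C_1>0$. Hence \eqref{eq:armijo} holds for every trial step $\tau\le1/C_1$, and each accepted step is at least $\min\{\tau_0,\eta/C_1\}$.

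It follows that the partial gradient in $c_l$, taken just before its update, has norm at most $Cd_k$. Just after their updates, the partial gradients in $b_l,\mu_l,g_l$ vanish, and the partial gradient in $W_l$ has norm at most $2\delta d_k/N$. All these points are within $d_k$ of $\Theta^k$. Therefore
\begin{equation}\label{eq:rel}
\|\nabla\FE(\Theta^k)\|\le Cd_k .
\end{equation}
Theorem~\ref{thm:exact}(ii) now gives $\mR(\Theta^k)\le Cd_k^2$ and $\|\xi^k-\Xi(\theta^k)\|\le Cd_k$. By \eqref{eq:grad},
\[
\|\nabla F(\theta^k)\|=\|\nabla\FE(\theta^k,\Xi(\theta^k))\|\le\|\nabla\FE(\Theta^k)\|+C_1\|\xi^k-\Xi(\theta^k)\|\le Cd_k .
\]
Since $0\le\FE-F\le\frac32\mR$, this proves \eqref{eq:sum}. The statements on accumulation points and on the rate follow from it.

For the last assertion we use the following result \cite[Theorem 3.2]{AMA}. Let $h$ be real analytic on a Euclidean space. Suppose that a sequence satisfies $h(y_k)-h(y_{k+1})\ge a'\|\nabla h(y_k)\|\|y_{k+1}-y_k\|$ for some $a'>0$, and that $h(y_{k+1})=h(y_k)$ implies $y_{k+1}=y_k$. Then either $\|y_k\|\to\infty$ or $\{y_k\}$ converges. If $\{\theta^k\}$ is bounded, then so is $\{\Theta^k\}$, and \eqref{eq:dec} and \eqref{eq:rel} verify both conditions for $h=\FE$.
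\end{proof}

\section{Convolutional neural network}\label{sec:cnn}
The CNN of \cite{LNG} has convolution matrices $K_1,\dots,K_{L_1}$, fixed linear pooling matrices $P_1,\dots,P_{L_1}$, and dense matrices $\hat W_1,\dots,\hat W_{L_2}$. It is a network of the form in Section~\ref{sec:fnn}, with varying widths, depth $L=L_1+L_2$, and
\begin{gather*}
W_1=K_1,\qquad W_l=K_lP_{l-1}\quad(2\le l\le L_1),\\
W_{L_1+1}=\hat W_1P_{L_1},\qquad W_{L_1+l}=\hat W_l\quad(2\le l\le L_2).
\end{gather*}
Under this identification, the CNN loss of \cite{LNG} is exactly $\mLs$. The constant proved there is $C_B\sqrt{L_1+L_2-1}$ \cite[Theorem 4.1]{LNG}.

\subsection{A bound independent of the convolutional depth}
A convolution with $q$ kernel positions, with no padding or zero padding, can be written as
\[
K_l=\sum_{i=1}^qA_{l,i}\otimes T_{l,i}.
\]
Here $A_{l,i}$ mixes the channels and is a scalar in the single-channel case. The $T_{l,i}$ are $0$--$1$ matrices with disjoint supports and at most one nonzero entry in each row and column. Let $\nu$ be a lower bound for the number of ones in every $T_{l,i}$. Without padding, one may take the smallest number of output pixels of a convolution.

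\begin{theorem}\label{thm:cnn}
Let $\sigma$ be $B$-Lipschitz. Suppose that each $P_lP_l^\top$ is a multiple of the identity, as for non-overlapping average pooling, subsampling or no pooling. If $\chi:=B^2q/\nu<1$, then both conclusions of Theorem~\ref{thm:sharp}(i) hold for the CNN with
\[
\kappa^2=2\sum_{k=1}^{L_2}B^{2k}+\frac{2B^{2L_2}\chi}{1-\chi},
\]
for any number $L_1$ of convolutional layers.
\end{theorem}
\begin{proof}
Since $\|T_{l,i}\|_2\le1$ and the supports are disjoint,
\[
\|K_l\|_2^2\le\Big(\sum_i\|A_{l,i}\|_\tF\Big)^2\le q\sum_i\|A_{l,i}\|_\tF^2\le\frac q\nu\|K_l\|_\tF^2 .
\]
For $2\le l\le L_1$, the matrix $W_lW_l^\top$ is a nonnegative multiple of $K_lK_l^\top$, so $W_l$ satisfies the same inequality. In \eqref{eq:general} we may therefore take $\vartheta_j^2=q/\nu$ for $j\le L_1$ and $\vartheta_j=1$ otherwise. The terms with $l\ge L_1$ sum to $\sum_{k=1}^{L_2}B^{2k}$, and the others sum to at most $B^{2L_2}\sum_{i\ge1}\chi^i$. The proof of Theorem~\ref{thm:sharp}(i) does not use equal widths, so it applies.
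\end{proof}

For example, take ReLU or $\tanh$, two dense layers, $3\times3$ kernels and $\nu\ge18$. Then $\mL\le\sqrt7\,\mLs$ for every $L_1$, compared with $2\sqrt{L_1+1}\,\mLs$ in \cite{LNG}.

\subsection{Exact model and algorithm for the CNN}
Define $\mLe$ by \eqref{eq:Qbeta} and \eqref{eq:E}, and let $\theta$ consist of the free kernel entries, dense weights and biases. Parts (i) and (ii) of Theorem~\ref{thm:exact} are proved for fixed matrices $W_l$ of arbitrary shape, and part (iii) is deduced from them. The theorem thus holds for CNNs with any linear pooling.

In Algorithm~\ref{alg}, replace \eqref{eq:W} by minimization over the free parameters of $W_l$, with the proximal term placed on those parameters. Since $W_l$ depends linearly on them, this is again a positive definite linear system. The estimates \eqref{eq:dec} and \eqref{eq:rel} are unchanged, so Theorem~\ref{thm:conv} holds as well.

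\section{Conclusion}\label{sec:con}
The function $\Psi_\kappa$ describes exactly how large the cross-entropy of an FNN can be at a given value of the layer separation loss of \cite{LNG}. For smooth activations, separating the backward pass as well as the forward pass gives an upper bound with constant $1$ that preserves all stationary points and minimizers.

The exact model stores about three times as many auxiliary variables and does not cover ReLU, for which only Theorems~\ref{thm:sharp} and~\ref{thm:cnn} apply. Theorem~\ref{thm:conv} concerns stationarity rather than global optimality, and its constants depend on the depth and the data. We have not tested Algorithm~\ref{alg} numerically, and its practical speed remains to be studied.

\end{document}
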